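# Exact Descent Conditions for Gradient Approximation in Equality Constrained Deep Declarative Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ignoring the constraints of a deep declarative node makes its backward pass cheap, but existing analysis guarantees a descent direction only when the Hessian is a multiple of the identity. We ask what happens when the incoming gradient is tangent, or nearly tangent, to the constraints. For linear constraints and tangent gradients, descent is guaranteed up to condition number $17+12\sqrt2\approx 34$. Beyond this it can fail exactly when the Hessian has an eigenvalue in an explicit band. We find the optimal threshold for every angle between the incoming gradient and the constraints, and give an exact criterion for the normalization constraint. The criteria come from a characterization of the constraint-free backward passes that always descend. The constant $17+12\sqrt2$ remains sharp for optimal transport.

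## 1. Introduction

This paper concerns approximate back-propagation through optimization problems embedded in deep networks (Amos & Kolter, 2017; Gould et al., 2021). Sufficient conditions for descent are known for approximations that drop the inverse Jacobian of a fixed-point layer (Fung et al., 2022). We consider an approximation that keeps the inverse Hessian and drops the constraints, and we look for conditions that are also necessary.

Gould et al. (2022) used this approximation for optimal transport, and Gould et al. (2023) analyzed it. For linear constraints they proved descent on average under a Gaussian model. They also showed that descent for all constraints and all incoming gradients requires a Hessian with condition number one.

That negative result exploits the component of the incoming gradient normal to the constraints. The true gradient does not depend on this component, whereas the approximation does. Often the component is absent, as it is for a squared loss with linear constraints and a feasible target. It can also be cheap to remove, which for optimal transport amounts to centering rows and columns. We therefore ask: is the normal component the only obstacle, and if not, exactly when does the approximation descend without it?

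## 2. Gradient Approximation

We first characterize the backward passes that always give descent, and then specialize to the one that ignores constraints. All proofs are in the appendix. Our starting point is the following case of Gould et al. (2021, Prop. 4.5).

**Proposition 2.1** (Gould et al., 2021). *Let $y(x)$ minimize $x^\top u+\tilde f(u)$ over $u\in\mathbb R^m$ subject to $h(u)=0$, with $\tilde f$ and $h$ twice continuously differentiable near $y$. Put $A=Dh(y)$, $\widehat H=D^2\tilde f(y)$ and $H=\widehat H-\sum_i\nu_iD^2h_i(y)$, where $\nu$ is the Lagrange multiplier. Suppose that $A$ has full row rank, and that $H$ is non-singular and positive definite on $T=\ker A$. Then the solution branch through $y$ satisfies*
$$Dy(x)=H^{-1}A^\top(AH^{-1}A^\top)^{-1}AH^{-1}-H^{-1}.$$

Let $v$ be the gradient of the loss with respect to $y$. Dropping a common minus sign, the true gradient is $g=-Dy(x)v$ and the approximation is $\widehat g=\widehat H^{-1}v$. Following Gould et al. (2023), we speak of *descent* when $g^\top\widehat g\ge0$. Throughout, $m\ge2$.

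The true gradient is the unique vector with
$$g\in T,\qquad n:=v-Hg\in T^\perp. \tag{1}$$
We call $v$ *tangent* if $v\in T$, in which case
$$g^\top n=0,\qquad v^\top n=0. \tag{2}$$
Conversely, any pair $(g,v)$ satisfying (2) with $n\ne0$ arises from a single linear constraint, namely the one with $T=n^\perp$.

For $H\succ0$, call a matrix $W$ *safe for $H$* if $g^\top Wv\ge0$ for every subspace $T$ and every $v\in T$. Our main interest is $W=\widehat H^{-1}$. The choice $W=JJ^\top\widehat H^{-1}$ describes descent in the parameters of a network that produces $x$ with Jacobian $J$.

**Proposition 2.2.** *Let $H\succ0$ and $W\in\mathbb R^{m\times m}$, and consider the condition*
$$\big\|H^{-1/2}(W-a^2I-b^2H)\big\|_2\le 2ab\quad\text{for some }a,b\ge0. \tag{3}$$

*(i) If (3) holds, then $W$ is safe for $H$.*

*(ii) Let $W$ be symmetric and commute with $H$, and let $(\eta_i,w_i)$ be the eigenvalues of $(H,W)$ in a common eigenbasis. Then $W$ is safe if and only if (3) holds, that is, if and only if there are $a,b\ge0$ with*
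$$(a-b\sqrt{\eta_i})^2\le w_i\le(a+b\sqrt{\eta_i})^2\quad\text{for all }i. \tag{4}$$
*Otherwise descent fails for a single constraint.*

*(iii) For arbitrary $W$, and $H$ not a multiple of $I$, condition (3) holds if and only if $I_k\otimes W$ is safe for $I_k\otimes H$ for every $k$.*

For $a,b>0$, condition (4) says that the points $(\eta_i,w_i)$ lie inside a parabola touching both coordinate axes. The degenerate case $b=0$ covers the identity backward pass, which is familiar from discrete solvers (Sahoo et al., 2023). The proof shows that the S-procedure (see Pólik & Terlaky, 2007) is exact for the two equations (2), which is not true of quadratic equations in general.

### 2.1. Special Case: Linear Constraints

With any number of linear constraints we have $H=\widehat H$. Assume $H\succ0$, with eigenvalues $\lambda_1\le\dots\le\lambda_m$ and condition number $\kappa=\lambda_m/\lambda_1$. Our first bound depends on $\kappa$ alone.

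**Proposition 2.3.** *For tangent $v$,*
$$g^\top\widehat g\ \ge\ \Big(1-\frac{(\sqrt\kappa-1)^4}{16\kappa}\Big)\|g\|^2 .$$
*For every $\kappa>1$, equality is attained with $m=3$, one constraint and $g\neq0$. In particular, the largest condition number that guarantees descent is $17+12\sqrt2$.*

To compare with known inequalities, let $R$ and $S$ be the compressions of $H$ and $H^{-1}$ to $T$. The matrix $S$ is a classical substitute for $R^{-1}$ in preconditioning (Nash & Sofer, 1996). For tangent $v$ we have $v=Rg$, so
$$g^\top\widehat g=\tfrac12\,g^\top(RS+SR)\,g.$$
Lin (2013) bounds the norm of $\frac12(RS+SR)$ by $(\kappa+1)^2/(4\kappa)$, which does not determine its sign. Strang's (1962) bounds for two unrelated positive definite matrices give positivity for $\kappa\le3+2\sqrt2$ (see also Novikov & Nikolaeva, 2026, §6.8). This is the best earlier guarantee that we know of. Proposition 2.3 gives the sharp lower bound, and the true threshold is the square of Strang's.

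Above the threshold, the interior eigenvalues decide the matter.

**Proposition 2.4.** *The matrix $H^{-1}$ is safe for $H$ if and only if*
$$\sqrt{\lambda_j}+\sqrt{\lambda_1\lambda_m/\lambda_j}\ \ge\ \sqrt{\lambda_m}-\sqrt{\lambda_1}\quad\text{for all }j.$$

Thus a forbidden band opens around $\sqrt{\lambda_1\lambda_m}$ as $\kappa$ passes $17+12\sqrt2$. A Hessian of any condition number is safe if its spectrum avoids the band. For example, $\operatorname{diag}(1,2,40)$ is safe and $\operatorname{diag}(1,5,40)$ is not.

Next we allow a normal component. Say that $v$ is *within angle $\theta$* of $T$ if $\operatorname{dist}(v,T)\le\|v\|\sin\theta$.

**Proposition 2.5.** *Define*
$$\kappa^\star(\theta)=\begin{cases}(17+12\sqrt2)\,\dfrac{1-\sin\theta}{1+\sin\theta},&0\le\theta\le\pi/4,\\[3mm]\dfrac{1+\cos\theta}{1-\cos\theta},&\pi/4\le\theta\le\pi/2.\end{cases}$$
*If $\kappa\le\kappa^\star(\theta)$ and $v$ is within angle $\theta$ of $T$, then $g^\top\widehat g\ge0$. For every $\theta$ this becomes false when $\kappa^\star(\theta)$ is replaced by a larger number, already for $m\le3$ and one constraint.*

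| $\theta$ | 0° | 15° | 30° | 45° | 60° | 75° | 90° |
|---|---|---|---|---|---|---|---|
| $\kappa^\star(\theta)$ | 33.97 | 20.00 | 11.32 | 5.83 | 3 | 1.70 | 1 |

The negative result of Gould et al. (2023) is the endpoint $\theta=\pi/2$ of this curve. The formula changes at $\pi/4$, where the extremal problem goes from three distinct eigenvalues to two.

### 2.2. Special Case: Normalization Constraint

Now take $h(u)=\frac12(\|u\|^2-1)$ with multiplier $\lambda$, so that $T=y^\perp$ and $H=\widehat H-\lambda I$. Let $\widehat H\succ0$ have eigenvalues $\lambda_1\le\dots\le\lambda_m$. By interlacing, the hypotheses of Proposition 2.1 force either $\lambda<\lambda_1$ or $\lambda_1<\lambda<\lambda_2$. Descent is immediate when $\lambda_1=\lambda_m$, and the next result settles the remaining cases.

**Proposition 2.6.** *Let $\lambda_1<\lambda_m$. Consider the statement that $g^\top\widehat g\ge0$ for every unit vector $y$ such that $H$ is positive definite on $y^\perp$, and every $v\perp y$.*

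*(i) If $\lambda<\lambda_1$, put $d=\sqrt{\lambda_m-\lambda}-\sqrt{\lambda_1-\lambda}$ and $s_0=(\sqrt{\lambda_m}-\sqrt{\lambda_1})^2/(2d)$. The statement holds if and only if*
$$\big(\sqrt{\lambda_j-\lambda}-s_0\big)^2\ \ge\ \tfrac14d^2-\sqrt{\lambda_1\lambda_m}\quad\text{for all }j. \tag{5}$$

*(ii) If $\lambda_1<\lambda<\lambda_2$, the statement holds if and only if $\lambda_2=\lambda_m$.*

Part (i) yields a threshold that does not involve the multiplier. Read with $\lambda$ as a damping parameter, it also shows how to repair the approximation for linear constraints.

**Proposition 2.7.** *(i) If $\operatorname{cond}(\widehat H)\le9+4\sqrt5\approx17.94$, then descent holds for all $\lambda<\lambda_1$, all $y$ and all tangent $v$. No larger constant has this property.*

*(ii) Let $\tau\ge0$. The damped inverse $(H+\tau\|H\|_2I)^{-1}$ is safe for every $H\succ0$, in every dimension, if and only if $\tau\ge(\sqrt5-2)/4\approx0.059$.*

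## 3. Examples

We revisit the three problems studied by Gould et al. (2023), the first in a more general form. The calculations are exact, and we report no training experiments.

### 3.1. Quadratic Minimization on the Sphere

Consider minimizing $f(u)=x^\top u+\frac12u^\top Qu$ over $\|u\|=1$, with $Q\succ0$. The case $Q=I$ is Euclidean projection of $-x$. At a stationary point $y$, every unit vector $u$ satisfies
$$f(u)-f(y)=\tfrac12(u-y)^\top(Q-\lambda I)(u-y).$$
A global minimizer with non-singular $H$ therefore has $\lambda<\lambda_1$. Every such pair $(y,\lambda)$ occurs, for the input $x=-(Q-\lambda I)y$.

Suppose we replace $v$ by $v-(y^\top v)y$, which leaves $g$ unchanged, and then ignore the constraint. By Proposition 2.7 this gives descent at all these inputs whenever $\operatorname{cond}(Q)\le9+4\sqrt5$, and the constant is sharp.

### 3.2. Optimal Transport

Entropy regularized transport (Cuturi, 2013) minimizes $\langle P,M\rangle+\gamma^{-1}\mathrm{KL}(P\|rc^\top)$ over plans $P$ with marginals $r$ and $c$. Here $H^{-1}=\operatorname{diag}(\gamma P_{ij})$, and $T$ consists of the matrices with zero row and column sums. This special structure does not improve the threshold.

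**Proposition 3.1.** *For the loss $\frac12\|P-P^\star\|_F^2$ with a feasible target $P^\star$, descent holds whenever*
$$\max_{ij}P_{ij}\le(17+12\sqrt2)\min_{ij}P_{ij}.$$
*No larger constant works for all problem sizes, even with uniform marginals.*

Gould et al. (2023) observed descent throughout their transport experiments, but it can fail for $3\times3$ plans. Take
$$P=\frac1{147}\begin{pmatrix}40&8&1\\1&40&8\\8&1&40\end{pmatrix},\qquad P^\star=\frac1{147}\begin{pmatrix}39&6&4\\4&39&6\\6&4&39\end{pmatrix}.$$
Then $v=P-P^\star$ is circulant with first row $(1,2,-3)/147$. By (1), $g_{ij}=\gamma P_{ij}(v_{ij}-\bar v)$, where $\bar v=\sum_{ij}P_{ij}v_{ij}$. Hence
$$g^\top\widehat g=\frac{3\gamma^2}{147^4}\Big(1865-\frac{53\cdot1725}{49}\Big)=-\frac{3\gamma^2}{147^4}\cdot\frac{40}{49}<0 .$$

### 3.3. Eigen Decomposition

This problem lies outside our hypotheses, but it can be treated directly. Let the symmetric matrix $X$ have eigenvalues $\mu_i$ and orthonormal eigenvectors $q_i$, and let $y=q_k$ with $\mu_k$ simple. Up to a common sign, the true and approximate gradients of Gould et al. (2023) are the symmetric parts of $(X-\mu_kI)^\dagger vy^\top$ and $X^\dagger vy^\top$. Since $(X-\mu_kI)^\dagger v\perp y$, their Frobenius inner product is
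$$\frac12\sum_{i\ne k,\ \mu_i\ne0}\frac{(q_i^\top v)^2}{\mu_i(\mu_i-\mu_k)} .$$
So descent holds for all $v$ exactly when no eigenvalue lies strictly between $0$ and $\mu_k$. The normal component of $v$ does not appear, and removing it does not help.

## 4. Discussion

For linear constraints, removing the normal component of the incoming gradient raises the admissible condition number from $1$ to about $34$. The failures that remain are caused by eigenvalues in the middle of the spectrum, and damping by $6\%$ of the largest eigenvalue removes them.

Our necessary conditions range over all tangent spaces, so a particular constraint matrix may behave better than they suggest. The thresholds also concern descent with respect to the node's input. For network parameters we have only the general test (3), and we make no claim about convergence of training.

## References

Amos, B. and Kolter, J. Z. OptNet: Differentiable optimization as a layer in neural networks. *ICML*, 2017.

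Cuturi, M. Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*, 2013.

Fung, S. W., Heaton, H., Li, Q., McKenzie, D., Osher, S., and Yin, W. JFB: Jacobian-free backpropagation for implicit networks. *AAAI*, 2022.

Gould, S., Hartley, R., and Campbell, D. Deep declarative networks. *IEEE TPAMI*, 2021.

Gould, S., Campbell, D., Ben-Shabat, I., Koneputugodage, C. H., and Xu, Z. Exploiting problem structure in deep declarative networks: Two case studies. arXiv:2202.12404, 2022.

Gould, S., Xu, M., Xu, Z., and Liu, Y. Towards understanding gradient approximation in equality constrained deep declarative networks. arXiv:2306.14054, 2023.

Lin, M. On an operator Kantorovich inequality for positive linear maps. *J. Math. Anal. Appl.*, 402, 2013.

Nash, S. G. and Sofer, A. Preconditioning reduced matrices. *SIAM J. Matrix Anal. Appl.*, 17, 1996.

Novikov, A. and Nikolaeva, I. Michelson and logarithmic operator contrasts: Spectral geometry, tracial extensions, and random products. arXiv:2611.21667, 2026.

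Pólik, I. and Terlaky, T. A survey of the S-lemma. *SIAM Review*, 49, 2007.

Sahoo, S. S., Paulus, A., Vlastelica, M., Musil, V., Kuleshov, V., and Martius, G. Backpropagation through combinatorial algorithms: Identity with projection works. *ICLR*, 2023.

Strang, W. G. Eigenvalues of Jordan products. *Amer. Math. Monthly*, 69, 1962.

## A. Proofs and Derivations

### A.1. Proof of Proposition 2.2

**Part (i).** Equations (2) say that $g^\top v=g^\top Hg$ and $g^\top Hv=v^\top v$. With (3) they give
$$g^\top Wv=a^2g^\top Hg+b^2v^\top v+g^\top(W-a^2I-b^2H)v\ \ge\ \big(a\|H^{1/2}g\|-b\|v\|\big)^2 .$$

**A separating matrix.** Suppose that $H$ is not a multiple of $I$ and that (3) fails. Work in an orthonormal basis with $H=\operatorname{diag}(\eta_i)$, and let $\mathcal C$ be the set of matrices satisfying (3). It is a convex cone, because $ab$ is a concave, positively homogeneous function of $(a^2,b^2)$.

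If $W'\in\mathcal C$, then its diagonal part satisfies (3) with the same $a$ and $b$, so $|a-b\sqrt{\eta_i}|\le\sqrt{W'_{ii}}$. Using two distinct eigenvalues, we see that $a$ and $b$ stay bounded when $W'$ does. Hence $\mathcal C$ is closed.

There is therefore a matrix $Z$ with $\langle Z,W\rangle<0\le\langle Z,W'\rangle$ for all $W'\in\mathcal C$. Put
$$Z_0=\langle Z,I\rangle,\qquad Z_1=\langle Z,H\rangle,\qquad N=\|H^{1/2}Z\|_*>0,$$
where $\|\cdot\|_*$ is the nuclear norm. Take $W'=a^2I+b^2H+2abH^{1/2}C$ and minimize over $\|C\|_2\le1$. This gives $a^2Z_0+b^2Z_1\ge2abN$ for all $a,b\ge0$, so
$$Z_0>0,\qquad Z_1>0,\qquad N^2\le Z_0Z_1. \tag{6}$$

**Part (ii).** Use a common eigenbasis. Condition (3) then reads $|w_i-a^2-b^2\eta_i|\le2ab\sqrt{\eta_i}$, which is (4). Suppose it fails.

If some $w_i<0$, take $v=e_i$ and any hyperplane $T$ containing it. Then $g=e_i/\eta_i$ and $g^\top Wv<0$. So assume that all $w_i\ge0$. Then $H$ is not a multiple of $I$, since otherwise a large $a=b\sqrt{\eta_1}$ would satisfy (4).

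Since $W$ is diagonal and $\mathcal C$ is closed under taking diagonal parts, we may take $Z=\operatorname{diag}(z_i)$. Some $z_i$ is negative because $\sum_iz_iw_i<0$, and some is positive because $Z_0>0$. For $\tau_i>0$ define
$$v_i=\tau_i\,\eta_i^{1/4}|z_i|^{1/2},\qquad g_i=\operatorname{sign}(z_i)\,\tau_i^{-1}\eta_i^{-1/4}|z_i|^{1/2}.$$
Then $g_iv_i=z_i$, so $g^\top v=Z_0$, $g^\top Hv=Z_1$ and $g^\top Wv<0$. Moreover,
$$(v^\top v)(g^\top Hg)=\Big(\sum_i\tau_i^2\sqrt{\eta_i}\,|z_i|\Big)\Big(\sum_i\tau_i^{-2}\sqrt{\eta_i}\,|z_i|\Big).$$
This product equals $N^2$ when all $\tau_i=1$, and it is unbounded because at least two $z_i$ are non-zero. By (6) and continuity, it equals $Z_0Z_1$ for some choice of the $\tau_i$.

Rescale all $\tau_i$ by a common factor so that $v^\top v=Z_1$. Then $g^\top Hg=Z_0$, and (2) holds. Finally $n\ne0$, since $v=Hg$ would make every $z_i$ non-negative. Descent thus fails for the hyperplane $T=n^\perp$.

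**Part (iii).** Condition (3) passes to $I_k\otimes W$ and $I_k\otimes H$, so one direction follows from part (i).

If (3) fails, take a singular value decomposition $H^{1/2}Z=\sum_{i=1}^m\sigma_ip_iq_i^\top$ and put $\tau=\sqrt{N/Z_0}$. Define $g$ and $v$ with $m+1$ blocks. For $i\le m$ let
$$g^{(i)}=\tau^{-1}\sqrt{\sigma_i}\,H^{-1/2}p_i,\qquad v^{(i)}=\tau\sqrt{\sigma_i}\,q_i .$$
Let $g^{(m+1)}=0$, and choose $v^{(m+1)}$ with squared norm $Z_1-N^2/Z_0$, which is non-negative by (6).

Then $g^\top(I\otimes M)v=\langle Z,M\rangle$ for every matrix $M$. Also $g^\top(I\otimes H)g=Z_0$ and $v^\top v=Z_1$. So (1) holds for $I\otimes H$ with $T=\operatorname{span}(g,v)$, while $g^\top(I\otimes W)v<0$. ∎

### A.2. Proof of Proposition 2.3

Both sides scale in the same way with $H$, so assume $\lambda_1\lambda_m=1$. Put $\sigma=\kappa^{1/2}+\kappa^{-1/2}$ and $\epsilon=(\sigma-2)/4$, so that $\epsilon^2=(\sqrt\kappa-1)^4/(16\kappa)$.

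We have $g^\top\widehat g=\|g\|^2+g^\top H^{-1}n$. By (2), $g^\top n=0$ and $g^\top Hn+\|n\|^2=0$. Hence
$$g^\top\widehat g=\|g\|^2+\|n\|^2+g^\top\Big(H+H^{-1}-\frac{\sigma+2}2I\Big)n .$$
The spectrum of $H+H^{-1}$ lies in $[2,\sigma]$, so the matrix in parentheses has norm at most $2\epsilon$. Therefore
$$g^\top\widehat g\ge\|g\|^2+\|n\|^2-2\epsilon\|g\|\|n\|\ge(1-\epsilon^2)\|g\|^2 .$$

For equality take
$$H=\operatorname{diag}(\kappa^{-1/2},1,\kappa^{1/2}),\quad g=(1,\sqrt2,1),\quad n=\epsilon(-1,\sqrt2,-1),\quad v=Hg+n.$$
Here $g^\top n=0$, $\|g\|^2=4$ and $g^\top Hn=g^\top H^{-1}n=-4\epsilon^2=-\|n\|^2$. So (2) holds and $g^\top\widehat g=(1-\epsilon^2)\|g\|^2$. Finally, $\epsilon\le1$ if and only if $\sqrt\kappa\le3+2\sqrt2$. ∎

### A.3. Proof of Proposition 2.4

We prove a lemma that also covers the normalization constraint.

**Lemma A.1.** *Let $\widehat H\succ0$ have eigenvalues $\lambda_1\le\dots\le\lambda_m$, let $\lambda<\lambda_1<\lambda_m$, and put $s_j=\sqrt{\lambda_j-\lambda}$. Then $\widehat H^{-1}$ is safe for $\widehat H-\lambda I$ if and only if (5) holds. If the right-hand side of (5) is positive, then $s_1<s_0<s_m$.*

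*Proof.* Put $r_j=\lambda_j^{-1/2}$. Condition (4) asks for a line $\ell(s)=a-bs$, with $a,b\ge0$, such that
$$\ell(-s_j)\ge r_j,\qquad \ell(s_j)\ge-r_j,\qquad \ell(s_j)\le r_j\qquad\text{for all }j.$$
Let $\ell_*(s)=b_*(e-s)$ be the line with $\ell_*(-s_1)=r_1$ and $\ell_*(s_m)=-r_m$. Then $b_*>0$ and
$$e=\frac{s_m\sqrt{\lambda_m}-s_1\sqrt{\lambda_1}}{\sqrt{\lambda_m}+\sqrt{\lambda_1}}>0 .$$

Since $\ell_*$ is decreasing and $r_1\ge r_j\ge r_m$, it satisfies the first two families of inequalities. Any line satisfying those two families is at least $\ell_*$ on $[-s_1,s_m]$. So an admissible line exists if and only if $\ell_*(s_j)\le r_j$ for all $j$. As $\ell_*(s_j)\ge-r_j$, this is equivalent to $\phi(s_j)\ge0$ for all $j$, where
$$\phi(s)=1-(s^2+\lambda)\,\ell_*(s)^2 .$$

The quartic $\phi$ vanishes at $-s_1$ and $s_m$. Hence, for some real $u$ and $\Delta$,
$$\phi(s)=b_*^2\,(s+s_1)(s_m-s)\big((s-u)^2+\Delta\big).$$
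Compare coefficients of $s^3$, using $d=s_m-s_1$ and $d(s_1+s_m)=\lambda_m-\lambda_1$. This gives
$$u=e-\frac d2=\frac{s_1+s_m}2\cdot\frac{\sqrt{\lambda_m}-\sqrt{\lambda_1}}{\sqrt{\lambda_m}+\sqrt{\lambda_1}}=s_0 .$$
Compare coefficients of $s^2$, using $2(s_1s_m+\lambda)=\lambda_1+\lambda_m-d^2$. This gives
$$\Delta=s_1s_m+\lambda-ds_0+\tfrac14d^2=\sqrt{\lambda_1\lambda_m}-\tfrac14d^2 .$$

For $s_j<s_m$, the inequality $\phi(s_j)\ge0$ is thus the $j$-th inequality of (5). For $s_j=s_m$ both hold, since $\phi(s_m)=0$ and $s_m-s_0>d/2$.

Finally, $0<s_0<s_m$, so $\Delta<0$ implies $\phi(s_0)<0$. On $[0,s_1]$ we have $s^2+\lambda\le\lambda_1$ and $|\ell_*|\le r_1$, so $\phi\ge0$ there. Hence $s_0>s_1$. ∎

Now take $\lambda=0$. Then $s_0=d/2$, and (5) becomes $s_j^2-ds_j+\sqrt{\lambda_1\lambda_m}\ge0$. Dividing by $s_j$ gives Proposition 2.4. If $\lambda_1=\lambda_m$, both sides of the equivalence hold trivially. ∎

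### A.4. Proof of Proposition 2.5

Write $s=\sin\theta$ and $c=\cos\theta$.

**The guarantee.** Since $n\perp T$, we have $g^\top n=0$ and $v^\top n\le s\|v\|\|n\|$. Let $\alpha,\beta,\xi,\zeta\ge0$ satisfy $4\xi\zeta=\beta^2s^2$. Then $\beta v^\top n\le\xi\|v\|^2+\zeta\|n\|^2$. In an eigenbasis of $H$ we have $g_i=(v_i-n_i)/\lambda_i$, so
$$g^\top\widehat g\ \ge\ g^\top H^{-1}v-\alpha g^\top n+\beta v^\top n-\xi\|v\|^2-\zeta\|n\|^2=\sum_i\lambda_i^{-2}F_{\lambda_i}(v_i,n_i),$$
where
$$F_\eta(p,q)=(1-\xi\eta^2)\,p^2+(\beta\eta^2-\alpha\eta-1)\,pq+\eta(\alpha-\zeta\eta)\,q^2 .$$
The discriminant of this form is
$$D(\eta)=1-2\alpha\eta+(\alpha^2-2\beta+4\zeta)\eta^2-2\alpha(\beta-2\xi)\eta^3+\beta^2c^2\eta^4 .$$
We may rescale $H$ freely. It therefore suffices to find a positive interval $[\eta_-,\eta_+]$, with $\eta_+/\eta_-=\kappa^\star(\theta)$, on which $D\le0$ and $\alpha-\zeta\eta>0$.

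*Case 1 ($\theta\le\pi/4$).* Put $t=s/\sqrt2\le\frac12$, so that $c^2=1-2t^2$, and choose
$$\alpha=4-5t,\qquad\beta=1-t,\qquad\xi=t\beta^2/\alpha,\qquad\zeta=t\alpha/2 .$$
Then
$$D(\eta)=(1-\beta\eta)^2\big(1-(6-8t)\eta+c^2\eta^2\big).$$
Indeed, on both sides the coefficients of $\eta$, $\eta^2$ and $\eta^3$ are $-(8-10t)$, $14-30t+15t^2$ and $-\beta(8-14t+4t^2)$. The last factor has roots
$$\eta_\pm=\frac{3\pm2\sqrt2}{1\pm s},$$
whose ratio is $\kappa^\star(\theta)$. The product $t\eta_+$ increases with $s$ and equals $1+1/\sqrt2<2$ at $\theta=\pi/4$. So $\alpha-\zeta\eta=\alpha(1-t\eta/2)>0$ on the interval.

*Case 2 ($\theta\ge\pi/4$).* Choose
$$\alpha=(2-s^2)/s,\qquad\beta=1,\qquad\xi=s/(2\alpha),\qquad\zeta=s\alpha/2 .$$
Then
$$D(\eta)=\Big(1-\frac{2\eta}s+\eta^2\Big)\Big(c^2\big(\eta-\tfrac1s\big)^2+1-\frac{c^2}{s^2}\Big).$$
The second factor is non-negative because $c\le s$. The first has roots $\eta_\pm=(1\pm c)/s$, whose ratio is $\kappa^\star(\theta)$. On the interval, $\alpha-\zeta\eta\ge\alpha(1-c)/2>0$.

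**Boundary examples.** For each $\theta<\pi/2$ we give a problem with one constraint and condition number $\kappa^\star(\theta)$, in which $v$ is at angle $\theta$ to $T$, $g\ne0$ and $g^\top\widehat g=0$.

In Case 1, put $\delta=\alpha-2\beta=2-3t$ and $K=\operatorname{diag}(-\sqrt2,0,\sqrt2)$. Take
$$H=\operatorname{diag}\Big(\eta_-,\frac1\beta,\eta_+\Big),\quad v=\Big(\sqrt{\eta_-},\frac{\sqrt{2-4t}}\beta,\sqrt{\eta_+}\Big),\quad g=\frac\delta\alpha H^{-1}(I+K)v .$$
The condition number is $\kappa^\star(\theta)$ because $\eta_-<1\le1/\beta\le2<\eta_+$. We have $\alpha n=2\beta v-\delta Kv$, and
$$\frac{\alpha^2}\delta\,g^\top n=4\beta+4-8t-4\delta=0,$$
$$\frac\alpha\delta\,g^\top\widehat g=-(\sqrt2+1)(1-s)+(2-4t)+(\sqrt2-1)(1+s)=0 .$$
To find the angle, use the identity $\delta^2=(3-4t)\beta^2+(1-2t)c^2$ and the values of $\eta_\pm$ to compute
$$v^\top v=\frac{2\delta^2}{\beta^2c^2},\qquad v^\top Kv=\frac{4\delta}{c^2},\qquad v^\top K^2v=\frac{12-16t}{c^2}.$$
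These give $\alpha\,v^\top n=4t\delta^2/(\beta c^2)$ and $\alpha\|n\|=2\delta/c$. Hence $v^\top n=s\|v\|\|n\|$, and $T=n^\perp$ is as required.

In Case 2, take $H=\operatorname{diag}(1-c,1+c)$ and $v=(-\sqrt{1-c},\sqrt{1+c})$, and let $T$ be spanned by $u=(\sqrt{1-c},\sqrt{1+c})$. The cosine between $u$ and $v$ is $c>0$. So $g$ is a non-zero multiple of $u$, and $u^\top H^{-1}v=0$.

**Sharpness.** For $\theta=0$ use Proposition 2.3. For $\theta>0$ and $\bar\kappa>\kappa^\star(\theta)$, choose by continuity $\theta'<\theta$ with $\kappa^\star(\theta')\le\bar\kappa$, and take the boundary example for $\theta'$. In it, $g^\top H^{-1}n=g^\top\widehat g-\|g\|^2=-\|g\|^2$.

Replace $v$ by $v+\varepsilon n$. By (1) this leaves $g$ unchanged, and it makes $g^\top\widehat g=-\varepsilon\|g\|^2$. For small $\varepsilon>0$ the new $v$ is still within angle $\theta$ of $T$. ∎

### A.5. Proof of Proposition 2.6

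Part (i) follows from Lemma A.1, since by Proposition 2.2(ii) it is enough to test hyperplanes.

For part (ii), let $R$ and $S$ be the compressions of $H$ and $\widehat H^{-1}$ to $y^\perp$. Tangent gradients have the form $v=Rg$, and $g^\top\widehat g=g^\top SRg$.

**Case 1 ($\lambda_2=\lambda_m$).** With only two distinct eigenvalues, $\widehat H^{-1}$ is an affine function of $H$. So $R$ and $S$ are commuting positive definite matrices, and $SR\succ0$.

**Case 2 ($\lambda_2<\lambda_m$).** Since $H$ is indefinite, there is a vector $g_0$ with $g_0^\top Hg_0=0$ and no zero coordinate in an eigenbasis. Scale it so that $y_0=Hg_0$ is a unit vector. For $y=y_0$ we have $g_0\in y^\perp$ and $\ker R=\operatorname{span}(g_0)$.

There are at least three distinct eigenvalues, so $g_0$, $Hg_0$ and $\widehat H^{-1}g_0$ are linearly independent. Hence $Sg_0\notin\operatorname{span}(g_0)$, and $RSg_0\ne0$. The form $g\mapsto g^\top SRg$ vanishes at $g_0$ and has gradient $RSg_0$ there, so it takes a negative value. This remains true for all $y$ near $y_0$.

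Because $H$ has exactly one negative eigenvalue, it is positive definite on $y^\perp$ whenever $y^\top H^{-1}y<0$. Such unit vectors exist arbitrarily close to $y_0$, since $y_0^\top H^{-1}y_0=0$ and $H^{-1}y_0\ne0$. Descent fails at these vectors. ∎

### A.6. Proof of Proposition 2.7

**Part (i).** Assume $\lambda_1<\lambda_m$, the other case being immediate. For $\lambda<\lambda_1$ we have $d^2<\lambda_m-\lambda_1$, and $d^2\to\lambda_m-\lambda_1$ as $\lambda\uparrow\lambda_1$. Also, $\lambda_m-\lambda_1\le4\sqrt{\lambda_1\lambda_m}$ if and only if $\lambda_m/\lambda_1\le9+4\sqrt5$.

Under this bound the right-hand side of (5) is negative, so (5) holds. Otherwise the right-hand side is positive for $\lambda$ near $\lambda_1$. By Lemma A.1, the matrix $\widehat H=\operatorname{diag}(\lambda_1,\lambda+s_0^2,\lambda_m)$ then has condition number $\lambda_m/\lambda_1$ and violates (5).

**Part (ii).** Assume $\|H\|_2=1$, and put $\widehat H=H+\tau I$ and $\lambda=\tau$. If $\tau\ge(\sqrt5-2)/4$, then $\operatorname{cond}(\widehat H)\le1+1/\tau\le9+4\sqrt5$. So $\widehat H^{-1}$ is safe by part (i) and Proposition 2.2(ii).

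If $\tau$ is smaller, then $4\sqrt{\tau(1+\tau)}<1$. As the least eigenvalue of $H$ tends to zero, $d\to1$ and $\lambda_1\lambda_m\to\tau(1+\tau)$. The right-hand side of (5) thus becomes positive, and giving $H$ the intermediate eigenvalue $s_0^2$ violates (5). ∎

### A.7. Proof of Proposition 3.1

The gradient $v=P-P^\star$ is tangent, and $\kappa=\max P_{ij}/\min P_{ij}$. The guarantee follows from Proposition 2.3.

For sharpness fix $\kappa>17+12\sqrt2$. Appendix A.2 gives $H_0=\operatorname{diag}(\eta_1,\eta_2,\eta_3)$ with condition number $\kappa$, a unit normal $a$, and $v_0\perp a$ with $g_0^\top H_0^{-1}v_0<0$. Change signs of coordinates so that $a$ is positive. Since the inequality is strict, we may perturb $a$ and $v_0$ so that $a_k^2=N_k/N$, where the $N_k$ are positive integers with sum $N$.

Partition $\mathbb Z_N$ into classes of sizes $N_1,N_2,N_3$. Let $E_k$ be the $N\times N$ matrix whose $(i,j)$ entry is one if $j-i$ lies in class $k$, and zero otherwise. Define the isometry
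$$Uu=\sum_{k=1}^3\frac{u_k}{\sqrt{NN_k}}\,E_k .$$
Every row and column of $Uu$ sums to $a^\top u$, so $U$ maps $a^\perp$ into $T$. Moreover, $Ua$ is a constant matrix and so lies in $T^\perp$.

Let $P$ be the multiple of $\sum_kE_k/\eta_k$ with total mass one. It has uniform marginals and entry ratio $\kappa$, and it is the optimal plan for $M_{ij}=-\gamma^{-1}\log P_{ij}$. Its Hessian satisfies $HU=\rho\,UH_0$ for some $\rho>0$.

Take $P^\star=P-\varepsilon Uv_0$, which is a positive feasible plan for small $\varepsilon>0$. By (1), $g=(\varepsilon/\rho)Ug_0$, while $\widehat g=(\varepsilon/\rho)UH_0^{-1}v_0$. Hence $g^\top\widehat g=(\varepsilon/\rho)^2g_0^\top H_0^{-1}v_0<0$. ∎
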